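# Beyond COPAL: Negative Weights and Square-Root Acceleration in Constrained Projection Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COPA algorithm of Choi, Ahn and Cichocki computes individual principal eigenvectors from a positively weighted sum of nested reconstruction errors. They observed that it speeds up as the ratio of consecutive weights falls to zero, and called the limit COPAL. We ask what happens below zero. The objective then becomes unbounded, yet the algorithm still works: it converges geometrically to the ordered eigenvectors from almost every start if and only if the tail sums of the weights decrease in modulus. We find the exact rate, and show that a negative weight acts as momentum although no earlier iterate is stored. For three or more evenly spaced close eigenvalues, constant weights gain only a factor $\sqrt3$ over COPAL. Signs drawn from the successive rows of a Hadamard matrix give square-root acceleration at all interior eigengaps at once, with a constant independent of the number of components. This order is optimal among periodic weights, and no preassigned polynomial acceleration of orthogonal iteration attains it.

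**Keywords:** Acceleration, Hadamard matrix, integrated reconstruction error, principal component analysis, projection approximation.

## 1. Introduction

An iterative method for principal component analysis (PCA) has two tasks. It must find the principal subspace, and it must find the right basis of that subspace. Let $C=XX^\top\in\mathbb R^{m\times m}$ be the covariance matrix of the data $X$, with

$$C=U_1\Lambda_1U_1^\top+U_2\Lambda_2U_2^\top,\qquad \lambda_1>\cdots>\lambda_n>\lambda_{n+1}\ge\cdots\ge\lambda_m\ge0. \tag{1}$$

Here $U_1=[u_1\cdots u_n]$ holds the $n\ge2$ leading eigenvectors, and $\lambda_{n+1}=0$ if $m=n$. Orthogonal iteration performs the first task at the rate $\lambda_{n+1}/\lambda_n$ and the second at the rate $\max_{i<n}\lambda_{i+1}/\lambda_i$ (Golub and Van Loan, 2013). We speak of the *outer* gap and the *interior* gaps.

Choi et al. (2006) approached the second task through the integrated reconstruction error (IRE) of $W=[w_1\cdots w_n]$,

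$$\mathcal J_{IRE}(W)=\sum_{i=1}^n\alpha_i\Big\|X-\sum_{j\le i}w_jw_j^\top X\Big\|_F^2,\qquad \alpha_i>0. \tag{2}$$

Applying the projection approximation (Yang, 1995), they obtained COPA:

$$W_{k+1}=CW_k\big[\mathsf U(W_k^\top CW_k)\big]^{-1},\qquad \mathsf U(G)_{ij}=\begin{cases}G_{ij},&i\le j,\\ (s_i/s_j)\,G_{ij},&i>j,\end{cases} \tag{3}$$

where $s_i=\alpha_i+\cdots+\alpha_n$. As $\alpha_{i+1}/\alpha_i\to0$, the operator $\mathsf U$ becomes the triangular truncation used in the constrained EM algorithm (Ahn and Oh, 2003), and (3) becomes COPAL. Choi et al. analyzed the fixed points of COPAL and found experimentally that smaller ratios give faster convergence.

Nested errors have since been studied as nested dropout and as Matryoshka losses (Rippel et al., 2014; Talukder et al., 2026). Oftadeh et al. (2020) and Bao et al. (2020) identified the local minima for linear autoencoders. The latter also showed that the Hessian condition number grows at least quadratically in $n$ for every choice of weights. In all of this work the weights are positive, since the error is meant to be minimized.

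Acceleration has been pursued by other means. The power method with momentum (Xu et al., 2018; Aguié et al., 2026) replaces the outer gap by its square root, using a Chebyshev filter tuned to the location of that gap. Overrelaxation of alternating least squares accelerates local convergence to a low-rank product, but selects no basis (Oseledets et al., 2023). Kong and Tao (2024) accelerate a full eigendecomposition with a stored velocity on the rotation group. Their accelerated guarantee is local, and its condition number is about $n$ times the width of the spectrum divided by the smallest gap.

In this paper we ask whether the trend seen by Choi et al. continues past COPAL, to negative weights. We determine exactly which real weights make (3) converge geometrically, and at what rate. We then construct periodic weights that resolve all interior gaps at a rate of at most $\exp(-\frac18\sqrt{1-\rho^2})$ whenever $\lambda_{i+1}\le\rho\lambda_i$ for $i<n$. This holds from almost every start, and the bound involves neither $n$ nor the width of the spectrum. The update is still (3), at the same cost.

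## 2. Signed Weights

We allow real weights $\alpha_i$ with nonzero tail sums $s_i$, and write

$$t_{ij}=s_j/s_i\qquad(i<j).$$

A *schedule* is a choice of weights for each step $k$, made independently of $W_0$.

**DEFINITION 1.** *A schedule is admissible if there is $\tau<1$ such that $0<|t_{i,i+1}|\le\tau$ for all $i<n$ at every step. For constant weights this means*

$$|s_1|>|s_2|>\cdots>|s_n|>0. \tag{4}$$

Multiplying a column of $W_k$ by a scalar divides the same column of $W_{k+1}$ by that scalar. Thus only directions matter, and the columns may be normalized at any time. With $w_{j,k}$ the $j$th column of $W_k$, we define the error and the rate by

$$\varepsilon_k=\max_{j\le n}\sin\angle(w_{j,k},u_j),\qquad \mathcal R=\limsup_{k\to\infty}\varepsilon_k^{1/k}.$$

**THEOREM 1 (Main Theorem).** *Let $C$ satisfy (1).*

*(a) For an admissible schedule and every $W_0$ with $W_0^\top CW_0$ nonsingular, all inverses in (3) exist, and each normalized column approaches an eigenspace of $C$.*

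*(b) For an admissible schedule, $\varepsilon_k\to0$ for almost every $W_0$.*

*(c) For constant weights satisfying (4), $\mathcal R<1$ for almost every $W_0$. For constant weights violating (4), $\mathcal R<1$ holds only on a null set.*

*Proof.* See Appendix A for (a) and (b), and Appendix B for (c).

**Remarks:**

- Up to a common sign, positive weights form one of the $2^{n-1}$ sign patterns allowed by (4). In every other pattern the IRE is unbounded above and below. Indeed, at $w_j=c_ju_j$ it equals a constant plus $\sum_js_j\lambda_j(c_j^2-1)^2$. The eigenvector matrix found by COPA is then a saddle point of the error from which COPA was derived.

- The proof therefore cannot use descent of (2). It rests on a Riccati recursion over the columns. For nonsingular $C$, this shows that $w_1^\top C^{-1}w_1$ never increases over two steps, whichever admissible weights are used in those steps.

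- For the geometric weights $\alpha_{i+1}=q\alpha_i$ of the original experiments, with $q\ne0$, condition (4) is exactly $q>-\frac12$. To see this, put $\theta_i=t_{i,i+1}$ and $\theta_n=0$, so that $1/\theta_i=1+(1-\theta_{i+1})/q$. The condition $|\theta_{n-1}|<1$ forces $q>-\frac12$. Backward induction gives $\theta_i\in(-1,0)$ for $-\frac12<q<0$. For $q>0$ it gives $\theta_i\in(0,1)$, increasing in $q$.

## 3. Accelerated Algorithms

Near the solution, the errors in each pair of columns $i<j$ evolve to first order by the matrix

$$M(r,t)=\begin{bmatrix}r(1-t)&t\\1&0\end{bmatrix},\qquad r=\lambda_j/\lambda_i,\quad t=t_{ij}. \tag{5}$$

Equivalently, the component $a_k$ of column $i$ along $u_j$ obeys $a_{k+1}=r(1-t)a_k+ta_{k-1}$. For $t<0$ this is the heavy-ball recursion of Polyak (1964). The past value $a_{k-1}$ is held, up to a constant factor, in the component of column $j$ along $u_i$. The memory is thus carried by the non-orthogonality of the columns.

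For a schedule of period $P$, let $\mu_{ij}$ be the $P$th root of the spectral radius of the product of the matrices (5) over one period. Put $\mu_{\rm rot}=\max_{i<j}\mu_{ij}$. This is the rate at which the rotational ambiguity disappears.

**THEOREM 2.** *For a periodic admissible schedule and almost every $W_0$,*

$$\mathcal R=\max\{\lambda_{n+1}/\lambda_n,\ \mu_{\rm rot}\}<1.$$

Write $\mu(r,t)$ for the spectral radius of (5), and let

$$\mu_*(r)=\frac{r}{1+\sqrt{1-r^2}}$$

be the Chebyshev rate.

**COROLLARY 1.** *Consider constant admissible weights.*

*(a) For $0<r<1$, we have $\mu(r,t)=\sqrt{-t}$ when $-1<t\le-\mu_*(r)^2$. On $[-\mu_*(r)^2,1)$ it is strictly increasing in $t$, and $\mu(r,0)=r$. Hence for $n=2$ the least possible $\mu_{\rm rot}$ is $\mu_*(\lambda_2/\lambda_1)$.*

*(b) Fix $n\ge3$ and let $\lambda_{i+1}=\rho\lambda_i$ for $i<n$. As $\rho\to1$, the infimum of $\mu_{\rm rot}$ is $1-(\sqrt3+o(1))(1-\rho)$.*

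*Proofs.* See Appendix B.

Part (a) and the last remark of Section 2 prove that $\mu_{\rm rot}$ improves as the positive ratio $q$ decreases, as Choi et al. observed. The obstruction in part (b) is that two of any three tail sums have the same sign, and that pair receives no momentum.

Changing the signs in time removes the obstruction. The matrix $M(r,1)$ simply swaps the two coordinates. Two consecutive steps with $t$ near $1$ therefore leave a pair almost unchanged, including its momentum. So we hold each sign pattern for two steps, and give every pair opposite signs half of the time.

Let $K\ge n$ be a power of two. Let $H$ be a $K\times K$ Hadamard matrix, that is, a $\pm1$ matrix with orthogonal columns, and number its rows from $0$. Given $\rho\in(0,1)$, set at step $k$

$$s_i=\beta^{\,i-1}H_{l,i},\qquad l=\lfloor k/2\rfloor\bmod K,\qquad \beta=1-\sqrt{1-\rho^2}. \tag{6}$$

The weights are $\alpha_i=s_i-s_{i+1}$, with $s_{n+1}=0$. We call (3) with this schedule COPAH.

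No weights can improve the outer rate, because $W_k$ and $C^kW_0$ have the same span. The schedule can, however, be combined with the filter of Xu et al. (2018):

$$W_{k+1}=\Big(CW_k-\tfrac{\ell^2}{4}W_{k-1}G_{k-1}^{-1}\Big)G_k^{-1},\qquad G_k=\mathsf U(W_k^\top CW_k). \tag{7}$$

Here $\ell>0$, and the second term is omitted at $k=0$.

**THEOREM 3.** *Suppose that $\lambda_{i+1}\le\rho\lambda_i$ for all $i<n$, and use the schedule (6).*

*(a) COPAH has $\mu_{\rm rot}\le\exp(-\frac18\sqrt{1-\rho^2})$.*

*(b) If also $\lambda_{n+1}\le\ell\le\rho\lambda_n$, then (7) has $\mathcal R\le\exp(-\frac18\sqrt{1-\rho^2})$ for almost every $W_0$.*

*Proof.* See Appendix C.

COPAH needs no information about where the eigenvalues lie. By Theorem 1, a wrong guess of $\rho$ does not destroy its convergence. The next theorem shows that the order of its rate is optimal, and that preassigned filters alone cannot reach it.

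**THEOREM 4.** *Let $0<\rho<1$.*

*(a) For every periodic admissible schedule, the supremum of $\mu_{\rm rot}$ over spectra with $\lambda_{i+1}\le\rho\lambda_i$ for $i<n$ is at least $\mu_*(\rho)$.*

*(b) Let $\lambda_1=x$ and $\lambda_2=\rho x$, with $x\in[\frac12,1]$. Fix the eigenvectors, and fix the other eigenvalues below $\rho/2$. Let $p_k$ be nonzero real polynomials of degree at most $k$ that do not depend on $x$. Let $W_k$ be the Gram–Schmidt orthonormalization of $p_k(C)W_0$. Then for a set of $x$ of positive measure and almost every $W_0$,*

$$\mathcal R\ge\exp\big(-\gamma\,[1+\log(1+1/\gamma)]\big),\qquad\gamma=4(1-\rho)/\rho.$$

*Proof.* See Appendix D.

Since $-\log\mu_*(\rho)\sim\sqrt{1-\rho^2}$ as $\rho\to1$, COPAH is asymptotically within a factor $8$ of the best periodic schedule. Table I collects the results.

*Table I.* Asymptotic number of steps that reduce the rotational error by a factor $e$, for relative interior gaps $\Delta=1-\rho\to0$.

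| Method | Steps |
|---|---|
| COPA, positive weights | at least $1/\Delta$ |
| Limit $t_{ij}\to0$ (COPAL) | $1/\Delta$ |
| Preassigned filter with Gram–Schmidt, worst case | $\Omega\big(1/(\Delta\log(1/\Delta))\big)$ |
| Best constant signed weights, $n\ge3$ | $1/(\sqrt3\,\Delta)$ |
| Best constant signed weights, $n=2$ | $1/\sqrt{2\Delta}$ |
| COPAH, any $n$ | at most $8/\sqrt{2\Delta}$ |
| Any periodic schedule, worst case | at least $1/\sqrt{2\Delta}$ |

## 4. Numerical Examples

The numbers below are evaluations of the formulas in Section 3, not simulations. In both examples $C$ has rank $n$, so that $\mathcal R=\mu_{\rm rot}$.

### 4.1. Example 1

Take $n=2$, $\lambda_2/\lambda_1=0.99$ and $q=\alpha_2/\alpha_1$, so that $t_{12}=q/(1+q)$. The first four ratios in Table II are those tried by Choi et al. A further factor of $14$ is available beyond COPAL.

*Table II.* Rate and asymptotic number of steps per decimal digit.

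| $q$ | 1 | 0.5 | 0.1 | 0 | −0.25 | −0.43 | −0.49 |
|---|---|---|---|---|---|---|---|
| Rate | 0.9967 | 0.9950 | 0.9917 | 0.9900 | 0.9798 | 0.8686 | 0.9802 |
| Steps | 690 | 460 | 275 | 229 | 113 | 16 | 115 |

### 4.2. Example 2

Take any $n\ge3$ and $\lambda_{i+1}/\lambda_i=0.9999$ for $i<n$. The COPAL limit needs about 23,000 steps per digit. The best constant weights need about 13,300, to leading order. COPAH needs at most 1,303.

## 5. Conclusions

Geometric convergence of COPA is governed by the moduli of the tail sums of its weights, and does not require that the IRE have a minimum. The signs are free, and they can be used to supply momentum. A Hadamard schedule accelerates every interior gap without changing the update. Combined with a filter for the outer gap, it finds all $n$ individual eigenvectors at a square-root rate.

Our rates are asymptotic and assume exact arithmetic. We have not bounded the length of the initial transient. The comparison in Theorem 4 concerns preassigned filters. It does not cover adaptive shifts, or Rayleigh–Ritz methods, which deal with interior gaps by solving an $n\times n$ eigenproblem.

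## Appendix A: Proof of Main Theorem

For $V=[v_1\cdots v_n]$ of full column rank, write

$$\mathsf T(V)=V[\mathsf U(V^\top V)]^{-1}=[y_1\cdots y_n].$$

With $V_k=C^{1/2}W_k$, iteration (3) becomes $V_{k+1}=C\,\mathsf T_k(V_k)$, where $\mathsf T_k$ uses the weights of step $k$. It takes place in the range of $C$, on which $C$ is positive definite.

### A.1. One step

Let $V'=[v_2\cdots v_n]$, and let $\mathsf U'$ and $\mathsf T'$ be formed from $s_2,\dots,s_n$. Split $v_1=e+f$, with $f\in\operatorname{span}V'$ and $e\perp\operatorname{span}V'$. Put

$$d=e/\|e\|^2,\qquad \xi=\|f\|/\|e\|.$$

Thus $d$ is the vector in $\operatorname{span}V$ with $V^\top d=(1,0,\dots,0)^\top$.

**LEMMA 1.** *Suppose that all $|t_{i,i+1}|\le\tau<1$. Then $\mathsf U(V^\top V)$ is invertible. There is a symmetric matrix $B$ with $\|B-I\|\le\tau$, equal to the identity on $(\operatorname{span}V')^\perp$, such that*

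$$y_1=\frac{Bv_1}{v_1^\top Bv_1},\qquad [y_2\cdots y_n]=(I-y_1v_1^\top)\,\mathsf T'(V'). \tag{8}$$

*In particular $\mathsf T(V)^\top v_1=(1,0,\dots,0)^\top$. Moreover, with $\omega=(1-\tau)\xi^2$,*

$$\|y_1\|^2\le\|d\|^2\Big[1-\Big(\frac{\omega}{1+\omega}\Big)^2\Big]. \tag{9}$$

*Proof.* We use induction on $n$, with the additional claim that

$$Z=\sum_i\frac{s_i}{s_1}\,y_iv_i^\top$$

is symmetric and $\|Z\|\le1$. For $n=1$ we have $B=I$, and $Z$ is an orthogonal projector.

For $n>1$, let $Z'$ be the corresponding matrix for $V'$, and put $B=I-t_{12}Z'$. This matrix has the stated properties. With $S=\operatorname{diag}(t_{12},\dots,t_{1n})$,

$$\mathsf U(V^\top V)=\begin{bmatrix}v_1^\top v_1&v_1^\top V'\\ SV'^\top v_1&\mathsf U'(V'^\top V')\end{bmatrix},\qquad \mathsf T'(V')\,SV'^\top=t_{12}Z'.$$

The Schur complement of the lower right block is $v_1^\top Bv_1>0$, so the matrix is invertible.

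The last $n-1$ columns of $\mathsf T(V)\mathsf U(V^\top V)=V$ give the second identity in (8). The first column then reads

$$y_1v_1^\top v_1+(I-y_1v_1^\top)\,t_{12}Z'v_1=v_1,$$

which is the first identity. Next, $Z=y_1v_1^\top+(I-y_1v_1^\top)t_{12}Z'$, so

$$I-Z=B-\frac{Bv_1v_1^\top B}{v_1^\top Bv_1}.$$

This is the familiar Riccati update of a covariance matrix. It is symmetric and lies between $0$ and $B\preceq2I$, which closes the induction.

For (9), note that $Be=e$, that $Bf\perp e$, and that $B^2\preceq2B$. Put $h=f^\top Bf/\|e\|^2$, so that $h\ge\omega$. Then

$$\|y_1\|^2=\frac{\|e\|^2+\|Bf\|^2}{(\|e\|^2+f^\top Bf)^2}\le\|d\|^2\,\frac{1+2h}{(1+h)^2}=\|d\|^2\Big[1-\Big(\frac h{1+h}\Big)^2\Big].\qquad\blacksquare$$

### A.2. Convergence to eigenspaces

We allow vanishing perturbations, so that the columns can be treated one after another. The level-crossing argument below is standard in stochastic approximation (cf. Benaïm, 1999).

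**LEMMA 2.** *Let $A$ be symmetric positive definite, and let $A_k\to A$ be arbitrary matrices. Suppose that $V_{k+1}=A_k\mathsf T_k(V_k)$ for an admissible schedule, and that every $V_k$ has full column rank. Then each normalized column approaches an eigenspace of $A$, and the cosines between different columns tend to zero.*

*Proof.* Write $v_k,y_k,f_k,d_k,\xi_k$ for the quantities of Lemma 1 attached to the first column of $V_k$. A hat denotes normalization. We have $v_{k+1}=A_ky_k$.

For large $k$ put $z_{k+1}=A_k^{-\top}v_k$. Then

$$V_{k+1}^\top z_{k+1}=\mathsf T_k(V_k)^\top v_k=(1,0,\dots,0)^\top,$$

so $d_{k+1}$ is the orthogonal projection of $z_{k+1}$ onto $\operatorname{span}V_{k+1}$. Also $z_{k+1}=A_k^{-\top}A_{k-1}y_{k-1}$, and $A_k^{-\top}A_{k-1}\to I$. Therefore

$$\|y_{k+1}\|\le\|d_{k+1}\|\le\|z_{k+1}\|=(1+o(1))\,\|y_{k-1}\|. \tag{10}$$

Let $\phi_k=\|y_k\|\|y_{k-1}\|$. By (8), $1\le\|y_k\|\|v_k\|\le2/(1-\tau)$. So $\phi_k$ is bounded above and away from zero, and (10) gives $\phi_{k+1}\le\phi_k+o(1)$.

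*Claim.* Suppose that along a subsequence $\phi_k/\phi_{k-1}\to1$, $\phi_{k+1}/\phi_k\to1$ and $\hat v_k\to x$. Then $Ax=\lambda x$ for some $\lambda$, and $\phi_k\to1/\lambda$ along that subsequence.

Indeed, the inequalities (10) become equalities in ratio at two consecutive steps. By (9), $\xi_k$ and $\xi_{k+1}$ tend to zero. By (8), $\hat y_k\to x$ and $\|y_k\|\|v_k\|\to1$. Hence $\hat v_{k+1}\to Ax/\|Ax\|$.

On the other hand, $\hat v_{k+1}-\hat d_{k+1}\to0$ because $\xi_{k+1}\to0$. Also $\hat d_{k+1}-\hat z_{k+1}\to0$, because $\|d_{k+1}\|/\|z_{k+1}\|\to1$. Hence $\hat v_{k+1}\to A^{-1}x/\|A^{-1}x\|$. Comparing the two limits, $x$ is an eigenvector of $A^2$, and therefore of $A$. Finally $\|y_{k-1}\|/\|v_k\|\to1/\lambda$, which proves the claim.

Suppose that $\phi_k$ does not converge. Choose $c$ strictly between its lower and upper limits, such that $1/c$ is not an eigenvalue. Since upward increments tend to zero, there are infinitely many $k$ with $\phi_{k-1}<c\le\phi_{k+1}$. Along these, $\phi_{k-1}$, $\phi_k$ and $\phi_{k+1}$ all tend to $c$. Passing to a subsequence on which $\hat v_k$ converges contradicts the claim.

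So $\phi_k$ converges. By (9) and (10), $\xi_k\to0$. By the claim, all limit points of $\hat v_k$ lie in the eigenspace for $1/\lim\phi_k$.

The columns of $\mathsf T_k'(V_k')$ lie in $\operatorname{span}V_k'$. Hence (8) gives

$$V'_{k+1}=A_k(I-y_kf_k^\top)\,\mathsf T'_k(V'_k),\qquad \|y_k\|\|f_k\|\le\xi_k\to0.$$

The remaining columns thus satisfy the hypotheses of the lemma, and induction on $n$ completes the proof. ∎

Lemmas 1 and 2, with $A_k=C$ on the range of $C$, prove part (a).

### A.3. Linearization

At $V=\left[\begin{smallmatrix}I+E\\N\end{smallmatrix}\right]$ with $E$ and $N$ small, we have to first order

$$\mathsf T(V)=\begin{bmatrix}I+E-\mathsf U(E+E^\top)\\N\end{bmatrix}.$$

The diagonal of $E$ changes sign. For $i<j$, the pair $(a,b)=(E_{ji},E_{ij})$ goes to $((1-t)a-tb,\,-a)$, where $t=t_{ij}$. This map has determinant $-t\ne0$.

The Jacobian determinant of $\mathsf T$ is therefore a nonzero rational function, and $\mathsf T$ is a local diffeomorphism off a null set. It follows that *preimages of null sets under $\mathsf T$ are null*, for any weights with nonzero tail sums. We use this to pass from local to global statements, in the manner of Lee et al. (2019).

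Now let $A=\operatorname{diag}(\kappa_1,\kappa_2,\dots)$ have positive entries, in any order. As coordinates for the column directions we use $(E,N)$, with the columns scaled so that $E$ has zero diagonal. Put $r=\kappa_j/\kappa_i$ and $c=-rb$. The derivative of $V\mapsto A\mathsf T(V)$ at the origin is

$$\begin{bmatrix}a\\c\end{bmatrix}\mapsto M(r,t_{ij})\begin{bmatrix}a\\c\end{bmatrix}\quad(i<j),\qquad N_{lj}\mapsto\frac{\kappa_{n+l}}{\kappa_j}N_{lj}. \tag{11}$$

With $p=c-ra$, the first map reads

$$a^+=ra+tp,\qquad p^+=(1-r^2)a-rtp. \tag{12}$$

Hence the quadratic form $Q_{ij}=(1-r^2)a^2+p^2$ satisfies $Q_{ij}^+=Q_{ij}-(1-t^2)p^2$. Over two admissible steps it falls by at least $(1-\tau^2)(p^2+(p^+)^2)$. If $r\neq1$, then (12) gives a constant $c_0>0$, depending only on $r$ and $\tau$, with

$$Q_{ij}^{++}\le Q_{ij}-c_0(a^2+c^2). \tag{13}$$

### A.4. The order of the limit

**LEMMA 3.** *Let $A$ be an $n\times n$ diagonal matrix with strictly decreasing positive entries. Let $A_k\to A$ be a fixed sequence of nonsingular matrices, and let $V_{k+1}=A_k\mathsf T_k(V_k)$ for an admissible schedule. Then for almost every $V_0\in\mathbb R^{n\times n}$ and each $j$, the direction of column $j$ tends to the $j$th coordinate axis.*

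*Proof.* For nonsingular $V_0$, Lemma 2 shows that the columns tend to the axes in some order. Fix a wrong order, permute the coordinates accordingly, and use the coordinates of A.3. Some pair has $r>1$, so the form $Q=\sum_{i<j}Q_{ij}$ is negative on some vector $x_-$.

The derivatives of the steps are uniformly close to (11) in a sufficiently small ball, for all sufficiently large $k$. Consider two orbits that stay in this ball from a large time $k_0$ on and tend to the origin. By (13), their difference $x_k$ satisfies $Q(x_{k+2})\le Q(x_k)$ for $k\ge k_0$. Since $x_k\to0$, we get $Q(x_{k_0})\ge0$.

The states at time $k_0$ of all such orbits therefore form a Borel set that meets each line parallel to $x_-$ at most once. By Fubini's theorem this set is null. By A.3, so is the corresponding set of $V_0$. It remains to take the union over $k_0$ and over the wrong orders. ∎

### A.5. Reduction to the square case

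Both (3) and (7) give $W_k=p_k(C)W_0G_0^{-1}\cdots G_{k-1}^{-1}$ for suitable polynomials $p_k$. For (3), $p_k(x)=x^k$.

Put $\Phi_k=U_1^\top W_k$, and assume that $\Phi_0$ is nonsingular, which excludes only a null set. With $L_0=U_2^\top W_0\Phi_0^{-1}$, define

$$L_k=p_k(\Lambda_2)L_0\,p_k(\Lambda_1)^{-1},\qquad S_k=(\Lambda_1+L_k^\top\Lambda_2L_k)^{1/2},\qquad \tilde V_k=S_k\Phi_k.$$

Then $\tilde V_k^\top\tilde V_k=W_k^\top CW_k$, and

$$\begin{gathered}W_k=(U_1+U_2L_k)S_k^{-1}\tilde V_k,\qquad \tilde V_{k+1}=A_k\mathsf T_k(\tilde V_k),\\ A_k=S_{k+1}\,p_{k+1}(\Lambda_1)\,p_k(\Lambda_1)^{-1}S_k^{-1}.\end{gathered} \tag{14}$$

The matrices $A_k$ are nonsingular, and depend on $W_0$ only through $L_0$.

For (3) we have $L_k\to0$, $S_k\to\Lambda_1^{1/2}$ and $A_k\to\Lambda_1$. Lemma 3 gives $\varepsilon_k\to0$ for each $L_0$ and almost every $\tilde V_0$. The change of variables from $W_0$ to $(L_0,\tilde V_0)$ is a diffeomorphism, so Fubini's theorem proves part (b). ∎

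## Appendix B: Proof of Theorem 2 and Its Consequences

Apply A.3 to $V_k=C^{1/2}W_k$ in the range of $C$, with the eigenvectors in their correct order. For $k\ge1$ and near the origin, the norm of the coordinates is comparable to $\varepsilon_k$. Let $\Psi$ be the map over one period. By (11), its derivative $J$ at the origin has spectral radius $\bar\mu^P$, where

$$\bar\mu=\max\{\lambda_{n+1}/\lambda_n,\ \mu_{\rm rot}\}>0.$$

*Upper bound.* Here every $Q_{ij}$ is positive definite, so (13) gives $\bar\mu<1$ for an admissible schedule. Almost every orbit tends to the origin by Theorem 1(b). Using norms in which $\|J\|$ is arbitrarily close to $\bar\mu^P$, we obtain $\mathcal R\le\bar\mu$.

*Lower bound.* This is the classical cone argument, and it does not require admissibility. Take $0<\nu<\bar\mu^P$ larger than all the smaller moduli of eigenvalues of $J$. Split $x=(x_1,x_2)$ along the generalized eigenspaces for the eigenvalues of largest modulus and for the rest. Choose norms and $\epsilon>0$ with

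$$\|Jx_1\|\ge(\nu+\epsilon)\|x_1\|,\qquad\|Jx_2\|\le(\nu-\epsilon)\|x_2\|.$$

Use the maximum of the two norms, and take a ball on which $\|D\Psi-J\|\le\epsilon$. If two points in the ball have a difference $x$ with $\|x_2\|\le\|x_1\|$, then the difference of their images satisfies

$$\|x_2^+\|\le\nu\|x_1\|\le\|x_1^+\|.$$

Consider the points whose orbits stay in the ball and are $o(\nu^l)$ after $l$ periods. By the last inequality, two of them with the same second component must coincide. So they form a null set. We pull this set back through any number of periods, and let $\nu$ increase to $\bar\mu^P$ along a sequence. This shows that $\mathcal R<\min\{1,\bar\mu\}$ only on a null set, and Theorem 2 follows. ∎

*Proof of Theorem 1(c).* Sufficiency is Theorem 2. If (4) fails, then some $|t_{i,i+1}|\ge1$. Since $\det M(r,t)=-t$, we have $\bar\mu\ge1$, and the lower bound applies. ∎

*Proof of Corollary 1.* The eigenvalues of (5) solve $z^2-r(1-t)z-t=0$, a quadratic familiar from the heavy-ball method and from overrelaxation. For $-1<t\le-\mu_*(r)^2$ the discriminant is nonpositive, and both roots have modulus $\sqrt{-t}$. For larger $t<1$ the dominant root $z$ lies in $(0,1)$, and

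$$\frac{dz}{dt}=\frac{1-rz}{2z-r(1-t)}>0.$$

This proves (a).

For (b), put $\Delta=1-\rho$. Expanding at the simple root $z=1$ gives, for fixed $t\in(-1,1)$ and $d\ge1$,

$$\mu(\rho^d,t)=1-d\,\frac{1-t}{1+t}\,\Delta+O(\Delta^2).$$

The number $b=2-\sqrt3$ satisfies

$$\frac{1+b}{1-b}=2\,\frac{1-b^2}{1+b^2}=\sqrt3.$$

Take $s_i=(-b)^{i-1}$. Pairs at distance $d=1$ or $2$ then have coefficient $\sqrt3$. Pairs at distance $d\ge3$ have $t\le b^2$, so their coefficient is at least $d\sqrt3/2$. This gives the upper bound.

Conversely, any admissible weights satisfy $t_{12}\ge-b$, or $t_{23}\ge-b$, or $t_{13}=t_{12}t_{23}>b^2$. For $\rho$ near $1$, part (a) then gives

$$\mu_{\rm rot}\ge\min\{\mu(\rho,-b),\ \mu(\rho^2,b^2)\}=1-\sqrt3\,\Delta+O(\Delta^2).\qquad\blacksquare$$

## Appendix C: Proof of Theorem 3

### C.1. Part (a)

Fix a pair at distance $d=j-i$, and put

$$g=\sqrt{1-\rho^2},\quad r=\lambda_j/\lambda_i\le\rho^d,\quad\sigma=\sqrt{1-r^2},\quad b=\beta^d,\quad\delta=\frac{1-b}{1+b}.$$

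Columns $i$ and $j$ of $H$ are orthogonal. So one period consists of $K/2$ double steps with $t=-b$ and $K/2$ double steps with $t=b$.

By (12), a step in the coordinates $(\sigma a,p)$ has the matrix $R\operatorname{diag}(1,-t)$, where $R=\left[\begin{smallmatrix}r&-\sigma\\\sigma&r\end{smallmatrix}\right]$ is a rotation. Let

$$F=\operatorname{diag}(1,-1),\qquad D=\operatorname{diag}(1,b)=\frac{I+\delta F}{1+\delta}.$$

A double step with $t=-b$ is $(RD)^2$. A double step with $t=b$ is $(RFD)^2=(RDR^{-1})D$. The product over a period therefore has $K$ factors $RD$, and $K$ factors equal to $D$ or $RDR^{-1}$.

Rotate the coordinates so that the reflection $RF$ becomes $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. After multiplication by $1+\delta$, the two kinds of factor are

$$\begin{bmatrix}r&\delta-\sigma\\\delta+\sigma&r\end{bmatrix}\qquad\text{and}\qquad I+\delta\begin{bmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{bmatrix} \tag{15}$$

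for suitable angles $\varphi$. Each has determinant $1-\delta^2$.

The spectral norm of a real $2\times2$ matrix $Y$ is $\chi+\sqrt{\chi^2+\det Y}$, where

$$\chi=\tfrac12\sqrt{(Y_{11}-Y_{22})^2+(Y_{12}+Y_{21})^2}.$$

The function $\log(\chi+\sqrt{\chi^2+1-\delta^2})$ is concave for $\chi\ge0$. At $\chi=\delta$ it has value $\log(1+\delta)$ and slope $1$. Hence

$$\log\frac{\|Y\|}{1+\delta}\le\chi-\delta\qquad\text{whenever }\det Y=1-\delta^2.$$

Conjugate every factor by $\operatorname{diag}(e^{h/2},e^{-h/2})$. The first matrix in (15) then has $\chi=|\delta\cosh h-\sigma\sinh h|$. The second has $\chi\le\delta\cosh h$. Since the period is $2K$, we obtain for every $h$

$$\log\mu_{ij}\le\tfrac12|\delta\cosh h-\sigma\sinh h|+\tfrac12\delta\cosh h-\delta. \tag{16}$$

If $\sigma^2\le2\delta^2$, take $\tanh h=\sigma/(2\delta)$. The expression inside the modulus is nonnegative, and the right side of (16) equals

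$$\sqrt{\delta^2-\sigma^2/4}-\delta\le-\frac{\sigma^2}{8\delta}.$$

If $\sigma^2>2\delta^2$, take $\tanh h=\delta/\sigma$. The first term vanishes and $\cosh h\le\sqrt2$, so the right side is at most $-(1-1/\sqrt2)\delta\le-\delta/4$.

It remains to bound these two quantities. First, $\delta\ge(1-\beta)/(1+\beta)\ge g/2$. Second, $\beta=1-g\le1-g^2=\rho^2$, so comparison of geometric sums gives

$$\frac{\sigma^2}{\delta}\ge\frac{1-\rho^{2d}}{1-\beta^d}\ge\frac{1-\rho^2}{1-\beta}=g.$$

In both cases $\log\mu_{ij}\le-g/8$. ∎

### C.2. Part (b)

For (7), the polynomials in A.5 satisfy $p_{k+1}=xp_k-\frac{\ell^2}{4}p_{k-1}$, with $p_{-1}=0$ and $p_0=1$. They are scaled Chebyshev polynomials of the second kind. On $[0,\ell]$ we have $|p_k|\le(k+1)(\ell/2)^k$. For $x>\ell$,

$$p_k(x)=\frac{z_+^{k+1}-z_-^{k+1}}{z_+-z_-}>0,\qquad z_\pm(x)=\tfrac12\big(x\pm\sqrt{x^2-\ell^2}\big).$$

Write $\mu_*=\mu_*(\rho)$. For $x\ge\lambda_n$ we have $\ell/(2z_+)=\mu_*(\ell/x)\le\mu_*$, and hence $z_-/z_+\le\mu_*^2$. In (14) this gives

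$$L_k=O(k\mu_*^k),\qquad S_k=\Lambda_1^{1/2}+O(\mu_*^k),\qquad A_k=z_+(\Lambda_1)+O(\mu_*^k).$$

Since $z_+(x)/x$ is increasing, consecutive entries of $A=z_+(\Lambda_1)$ again have ratios at most $\rho$. By Lemma 3 and Fubini's theorem, the columns of $\tilde V_k$ tend to the ordered axes for almost every $W_0$.

When $k$ is a multiple of the period, their coordinates satisfy

$$x_{k+2K}=Jx_k+o(\|x_k\|)+O(\mu_*^k),$$

where $J$ is the derivative of the period map for $A$. By part (a), $J$ has spectral radius at most $e^{-2Kg/8}$. Also $\mu_*=\sqrt{(1-g)/(1+g)}\le e^{-g}$. Using norms adapted to $J$, we get $\limsup\|x_k\|^{1/k}\le e^{-g/8}$. Finally, (14) gives $\varepsilon_k=O(\|x_k\|+k\mu_*^k)$. ∎

## Appendix D: Proof of Theorem 4

(a) Let $\mu$ be the supremum in question. Let $\Pi(r)$ be the product of the matrices $M(r,t_{12})$ over one period, and put $f(r)=\operatorname{tr}\Pi(r)^{2l}$. This is a polynomial of degree at most $2lP$. It is even, because $M(-r,t)=-FM(r,t)F$.

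The ratio $\lambda_2/\lambda_1$ can take any value in $(0,\rho]$, so $|f|\le2\mu^{2lP}$ on $[-\rho,\rho]$. The matrix $\Pi(1)$ fixes $(1,1)^\top$. Its eigenvalues are therefore $1$ and a real number, and $f(1)\ge1$.

We use Chebyshev's extremal inequality (Rivlin, 1990): a real polynomial of degree at most $d$ satisfies $|f(1)|\le T_d(1/\rho)\max_{[-\rho,\rho]}|f|$, where $T_d$ is the Chebyshev polynomial of the first kind. Since $T_d(1/\rho)\le\mu_*(\rho)^{-d}$, we obtain

$$1\le2\big(\mu/\mu_*(\rho)\big)^{2lP}.$$

Letting $l\to\infty$ proves (a).

(b) Put $f_k(x)=k^{-1}\log^+|p_k(x)/p_k(\rho x)|$. For each complex root $z$ of $p_k$ and $x\in[\frac12,1]$,

$$\Big|\frac{x-z}{\rho x-z}\Big|\le1+\frac{1-\rho}{|\rho x-z|}\le1+\frac{\gamma}{4\,|x-\operatorname{Re}z/\rho|}.$$

There are at most $k$ roots. The mean of $f_k$ over $[\frac12,1]$ is therefore at most

$$4\int_0^{1/4}\log\Big(1+\frac{\gamma}{4u}\Big)du=\log(1+\gamma)+\gamma\log(1+1/\gamma).$$

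By Fatou's lemma, $\liminf_kf_k(x)<\gamma[1+\log(1+1/\gamma)]$ on a set of positive measure. Remove from it the countably many $x$ at which some $p_k(x)$ or $p_k(\rho x)$ vanishes.

The first column of $W_k$ is proportional to $p_k(C)w_{1,0}$. Whenever $u_2^\top w_{1,0}\ne0$, comparing its components along $u_1$ and $u_2$ gives $\varepsilon_k\ge c\,e^{-kf_k(x)}$, with $c>0$ independent of $k$. This proves (b). ∎
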